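# Hardness of equilibrium seeking in mixed-integer Cournot games with three goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an equilibrium can be found in mixed-integer potential games whose agents interact only through the prices of a fixed number of goods. Three goods with linear inverse demand already make the problem intractable, even when every firm picks from an explicit list of production plans: i) computing a pure Nash equilibrium is PLS-complete; ii) from suitable initial profiles, every sequence of unilateral, cost non-increasing updates needs exponentially many steps to reach one. The second result is unconditional and covers proximal best responses with any regularization function, parameter rule and update order. For any fixed number of goods, we also compute a fixed point of the quadratically regularized best response in time polynomial in the input size and the inverse of the regularization parameter.

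## I. Introduction

In a potential game [1], all unilateral cost differences are measured by one function, so equilibria can be sought by letting the agents improve in turn. This principle survives integrality constraints. It underlies the Gauss–Southwell method of Sagratella [2] and the two proximal-like algorithms of Fabiani, Franci, Sagratella, Schmidt and Staudigl [3] for mixed-integer Nash equilibrium problems (MI-NEPs). The analysis in [3] is asymptotic, while on random Cournot oligopolies its exact method stops within thirty iterations. This raises the question of whether such markets can always be equilibrated quickly, by these algorithms or by any other.

With arbitrary pairwise couplings the answer is known to be negative. Local max-cut [4] and congestion games [5] are complete for the local search class PLS [6], and their improvement paths can be forced to be exponentially long. The same holds for Euclidean clustering [7]. In these reductions, however, the number of edges, resources or coordinates grows with the instance. Markets are typically different: many firms see each other only through a few prices.

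We consider this aggregative regime, with linear inverse demand and a fixed number $d$ of goods. We prove that:

i) for every $d\ge3$ and every positive definite demand matrix, computing an equilibrium is PLS-complete (Theorem 1);

ii) in the same setting, all unilateral descent methods, including those of [2], [3], need exponentially many updates in the worst case, and predicting their outcome is PSPACE-hard (Theorem 2);

iii) for every fixed $d$, a fixed point of the proximal best response with quadratic penalty of weight $\tau$ can be computed in time polynomial in the input size and $1/\tau$ (Theorem 3).

In the hard instances, a best response is found by scanning a list, and the continuous relaxation is a convex quadratic program. One good is easy, by an argument that goes back to Novshek [8] and Kukushkin [9]. We do not settle the case of two goods.

We know of no earlier hardness result for pure equilibria of linear Cournot markets with a bounded number of goods. Polynomial algorithms are available under convex costs [10], [11], and for piecewise linear integer games with a fixed total number of variables [12]. Round bounds for best-response dynamics hold under acyclic influence [13]. The PPAD-hardness of network Cournot competition [14] uses nonlinear demand and unboundedly many markets, while that of discrete Tullock contests [15] concerns mixed equilibria. PLS-hardness in fixed dimension is known when the cost function is itself given by a program [16], [17]. Here the coupling is one fixed quadratic form, so the computation has to be carried out by the firms.

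Our reduction borrows two devices. Two copies of a circuit feed each other, with geometrically decreasing weights [18], [4], and one agent acts as a controller [19]. The new difficulty is that all wires must share three coordinates.

Section II sets up the model. Section III proves the lower bounds, Section IV treats the tractable cases, and Section V concludes.

## II. Problem formulation and preliminaries

The firms are indexed by $\mathcal I=\{0,\dots,N\}$. Firm $i$ selects a *plan* $x_i$ from a finite, explicitly listed set $\mathcal X_i$. The plan delivers a bundle $q_i(x_i)\in\mathbb Q^d_{\ge0}$ at cost $c_i(x_i)$. The total supply is $S(\boldsymbol x)=\sum_i q_i(x_i)$, and the price vector is $\pi-BS(\boldsymbol x)$, where $B$ is a fixed rational, symmetric, positive definite matrix. The game is

$$
\forall i\in\mathcal I:\quad \min_{x_i\in\mathcal X_i}\ J_i(x_i,\boldsymbol x_{-i}):=c_i(x_i)-\big(\pi-BS(\boldsymbol x)\big)^\top q_i(x_i). \tag{1}
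$$

All data are rational and encoded in binary. We write $[\,\cdot\,]$ for the indicator of a statement and $\|\cdot\|$ for the Euclidean norm.

**Definition 1.** A profile $\boldsymbol x$ is an *$\epsilon$-approximate mixed-integer Nash equilibrium* ($\epsilon$-MI-NE) if no firm can lower its cost by more than $\epsilon$ by changing its own plan. For $\epsilon=0$ it is an MI-NE. $\square$

Game (1) has the form of the Cournot model in [3, §IV], without continuous variables. Represent a plan by a binary unit vector, and collect the bundles of firm $i$ as the columns of a matrix $D_i$. The coupling matrices of [3] are then $C_{i,j}=D_i^\top BD_j$, and the constraint $\mathbf 1^\top x_i=1$ can be replaced by a large multiple of $(\mathbf 1^\top x_i-1)^2$ in the firm's own cost. Lower bounds for (1) therefore apply to that model, and to every wider class of MI-NEPs.

### A. Exact potential

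The function

$$
P(\boldsymbol x)=\tfrac12S(\boldsymbol x)^\top BS(\boldsymbol x)+\sum_{i\in\mathcal I}f_i(x_i),\qquad f_i:=c_i-\pi^\top q_i+\tfrac12q_i^\top Bq_i, \tag{2}
$$

is an exact potential, because $P-J_i$ does not depend on $x_i$.

We may specify a market by rational data $(q_i,f_i)$ of arbitrary signs. Indeed, add a constant vector $p_i$ to all bundles of firm $i$ to make them positive, and subtract $(\sum_jp_j)^\top Bq_i$ from $f_i$. This changes $P$ by a constant. Then choose $\pi$ so large that all prices, and all costs $c_i$ determined by (2), are positive.

### B. Descent paths and local search

**Definition 2.** A *descent path* is a sequence of profiles in which each step changes the plan of one firm and does not increase that firm's cost. $\square$

In [3], a firm minimizes $J_i(y_i,\boldsymbol x_{-i})+\tau\rho_i(y_i-x_i)$ over $y_i$, where $\tau>0$, $\rho_i\ge0$ and $\rho_i(0)=0$. Algorithm 1 there takes an exact minimizer. Algorithm 2 moves only from a plan that is not $\delta$-optimal to one that is. In both cases $J_i$ does not increase, so both generate descent paths, as does the method of [2].

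We reduce from the following problem, which is PLS-complete [6] (see [20] for this formulation).

**Definition 3** (LocalOpt). Given a Boolean circuit computing $\sigma:\{0,1\}^n\to\{0,1\}^n$ and $v:\{0,1\}^n\to\{0,\dots,2^\ell-1\}$, find $z$ such that $v(\sigma(z))\ge v(z)$. $\square$

## III. Lower bounds for MI-NEPs with three goods

Every gate of the circuit will be a firm. The two ends of a wire supply quantities $\pm w$ of a good, and these cancel exactly when the ends agree. Many wires can share one good if their weights decrease geometrically.

The ends of a wire cannot be changed simultaneously, however, and the temporary imbalance would corrupt all lighter wires on that good. Each good can therefore be used only as a stack. We use goods 2 and 3 as two stacks, so that one holds the data while the other is rebuilt. An additional firm, the clock, schedules the operations through the price of good 1.

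### A. Encoding a circuit in two goods

Fix an instance of LocalOpt with $n,\ell\ge1$, and encode truth values by $\pm1$. We may assume that each gate has one or two input ports. We may also assume that each circuit input is an identity gate, called an *input gate*, that feeds at least one other gate.

Take two copies $b\in\{0,1\}$ of the circuit. Their gates are the firms $1,\dots,N$. A *wire* goes from a gate, its *tail*, to a port of another gate, its *head*. Copy $b$ has $L=m+n$ wires:

- its $m$ *internal wires*, numbered $1,\dots,m$ so that each precedes all wires leaving its head;
- $n$ *links*, numbered $m+1,\dots,L$, from the gates computing $\sigma$ in copy $b$ to the input gates of copy $1-b$.

Each gate freely chooses the values at its own ports, and these determine its output. For a wire $e$, let $t_e$ be the output of its tail and $h_e$ the value chosen at its head port. The wire is *violated* if $t_e\ne h_e$.

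A *layout* specifies which wire ends are *mounted* on good 2, which are mounted on good 3, and which gates are *raised*. Raising will add a constant to a gate's supply of good 2. Wires are mounted one end per step, in increasing order of their numbers, tail before head. They are unmounted in the reverse order. *Pass $b$* consists of five phases:

1. mount the links of copy $b$ on good 3;
2. mount the internal wires of copy $1-b$ on good 2;
3. unmount all wires of copy $b$ from good 3;
4. mount the internal wires of copy $1-b$ on good 3;
5. unmount all wires from good 2.

In the layout $K_0$, the internal wires of copy 0 are mounted on good 3, nothing else is mounted, and no gate is raised. Starting from $K_0$, raise the gates $1,\dots,N$ one at a time, perform pass 0, perform pass 1, and lower the gates $N,\dots,1$. This gives layouts $K_0,\dots,K_{T-1}$, with $T=2N+8n+16m+1$ and $K_{T-1}=K_0$. We index them modulo $T$. Consecutive layouts differ in at most one item, which concerns a single gate.

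Let $k_b$ be the index of the layout at the end of phase 2 of pass $b$. Define the *scored copy* $b(k)$ to be $1$ for $k_0<k\le k_1$, and $0$ otherwise. Define a counter by $a(k_0+1)=a(k_1+1)=0$ and, cyclically, $a(k+1)=a(k)+1$ for $k\notin\{k_0,k_1\}$. Thus $0\le a(k)\le T-1$.

A wire is *closed* on a good if both its ends are mounted there, and *open* if only its tail end is. The schedule has three properties.

- **(L1)** On each good, the mounted ends belong to wires of one copy and form an initial segment of the mounting order. Good 2 carries only internal wires, and only when all gates are raised.
- **(L2)** In both $K_{k-1}$ and $K_k$, every internal wire of copy $b(k)$ is closed on some good.
- **(L3)** In $K_{k_b}$, all wires of copy $b$ and all internal wires of copy $1-b$ are closed on some good.

Set

$$
M=(N+1)T,\qquad \Theta=2^\ell M,\qquad w_j=5^{2L-j}\,\Theta\quad(1\le j\le 2L),\qquad G=\sum_jw_j .
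$$

Wire number $j$ has weight $w_j$ on good 3 and weight $w_{L+j}$ on good 2. In any layout each weight is used by at most one wire. The weights smaller than a given weight $w$ sum to at most $w/4$.

A plan $x_i$ of gate $i$ consists of its port values and a *stage* $s_i\in\{0,\dots,T-1\}$. The following quantities refer to the layout $K_{s_i}$. Let $\chi_i\in\{0,1\}$ indicate whether $i$ is raised. Let $r_{i,g}$ be the sum of $wt_e$ over the tail ends of $i$ mounted on good $g$, minus the sum of $wh_e$ over its head ends mounted there, with $w$ the corresponding weight. Define

$$
u_i=(0,\ G\chi_i+r_{i,2},\ r_{i,3}),\qquad
\varphi_i=\tfrac12\sum_{\text{heads}}w^2-\tfrac12\sum_{\text{tails}}w^2-(i-\tfrac12)G^2\chi_i-NG\,r_{i,2},
$$

where the sums run over the mounted ends of $i$ on both goods. Put

$$
Q(\boldsymbol x)=\tfrac12\Big\|\sum_{i=1}^Nu_i\Big\|^2+\sum_{i=1}^N\varphi_i .
$$

Since $|r_{i,g}|\le G$ and $|\varphi_i|\le\frac52NG^2$, every profile satisfies $|Q|\le\bar Q:=5N^2G^2$. By (L1), the second coordinate of $u_i$ satisfies

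$$
u_{i,2}\ge0\ \text{ for every plan},\qquad u_{i,2}=0\ \text{ if } s_i\in\{T-1,0\}. \tag{3}
$$

Property (3) is the purpose of raising. It will let the clock use good 2 to return to its starting position.

### B. A clock that acts through prices

Firm 0 is the clock, and its plan is a position $k\in\{0,\dots,T-1\}$. Gate $i$ is *on time* if $s_i\in\{k-1,k\}$ modulo $T$.

Let $v_b(\boldsymbol x)$ be the number whose binary digits are the outputs of the gates computing $v$ in copy $b$. Write it as $\sum_i\nu_{i,b}(x_i)$, where $\nu_{i,b}\ge0$ is the contribution of gate $i$. Let

$$
\kappa_i(k,x_i)=M\nu_{i,b(k)}(x_i)-[s_i=k],\qquad \kappa_i(T,\cdot):=\kappa_i(0,\cdot),
$$

so that $-1\le\kappa_i\le\Theta$. With $C=2\bar Q+2T\Theta$ and $s=s_i$, define for $1\le k\le T-1$

$$
A_i(k,x_i)=C(k-s)(k-s-1)+(s+1-k)\,\kappa_i(s,x_i)+(k-s)\,\kappa_i(s+1,x_i).
$$

Let $A_i(0,x_i)$ equal $\kappa_i(0,x_i)$ if $s\in\{T-1,0\}$, and $C$ otherwise. Then

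$$
A_i(k,x_i)=\kappa_i(k,x_i)\ \text{ if $i$ is on time},\qquad A_i(k,x_i)\ge C\ \text{ otherwise}. \tag{4}
$$

Indeed, if $k\ge1$ and $i$ is not on time, then $(k-s)(k-s-1)\ge2$, whence $A_i\ge2C-2T\Theta\ge C$.

For a parameter $\Lambda>0$, our target potential is

$$
E(\boldsymbol x)=Q(\boldsymbol x)+\sum_{i=1}^NA_i(k,x_i)-(N+1)a(k)+\Lambda\,[k=0]\sum_{i=1}^Nu_{i,2}. \tag{5}
$$

**Proposition 1.** Fix $d\ge3$ and $B$. One can compute in polynomial time a number $\Lambda>0$ and data $(q_i,f_i)$, each entry having $O(N+\ell)$ bits, such that $|P-E|\le\frac18$ at every profile. $\square$

*Proof.* First let $d=3$ and $B=I$. For a fixed plan $x_i$, the function $A_i(k,x_i)-Ck^2$ is affine in $k$ on $\{1,\dots,T-1\}$. Hence there are integers $\alpha_i,\beta_i,\gamma_i$, depending only on $x_i$, such that

$$
A_i(k,x_i)=Ck^2+\alpha_ik+\beta_i[k=0]+\gamma_i\qquad(0\le k\le T-1).
$$

Define

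$$
\begin{aligned}
q_0&=\Lambda\,(k,[k=0],0), & f_0&=-\tfrac12\|q_0\|^2+NCk^2-(N+1)a(k),\\
q_i&=u_i+\Lambda^{-1}(\alpha_i,\beta_i,0), & f_i&=\varphi_i+\gamma_i\qquad(1\le i\le N).
\end{aligned}
$$

Write $U=\sum_iu_i$ and $Z=\sum_i(\alpha_i,\beta_i,0)$, so that $S=q_0+U+\Lambda^{-1}Z$. In the expansion of $\frac12\|S\|^2$, the product $q_0^\top U$ is the last term of (5), and $\Lambda^{-1}q_0^\top Z=\sum_i(\alpha_ik+\beta_i[k=0])$. Therefore

$$
P-E=\Lambda^{-1}U^\top Z+\tfrac12\Lambda^{-2}\|Z\|^2 .
$$

The vectors $U$ and $Z$ do not depend on $\Lambda$. Summing bounds over the firms gives an integer $H\ge1$ that bounds both norms at all profiles. The choice $\Lambda=32H^2$ yields $|P-E|\le\frac1{16}$.

For general $d$ and $B$, let $\bar S\ge1$ be an integer bound on $\|S\|$ in this construction. Take three nonzero rational $B$-orthogonal vectors and normalize them approximately. This gives a rational $d\times3$ matrix $F$, with $O(\log \bar S)$ bits, such that $F^\top BF-I$ has spectral norm at most $1/(8\bar S^2)$. Replacing every $q_i$ by $Fq_i$ and keeping $f_i$ changes $P$ by at most $\frac1{16}$.

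Finally, $L,T=O(N)$, so all numbers have $O(N+\ell)$ bits. $\blacksquare$

Thus the clock moves prices by very large amounts, while the gates follow it with very small quantities, whose effect on the wires is negligible.

### C. PLS-completeness

Suppose that all gates are on time. Since $K_{k-1}$ and $K_k$ differ for at most one gate, all the $u_i$ and $\varphi_i$ are those of a single layout $K(\boldsymbol x)\in\{K_{k-1},K_k\}$. If the gates $1,\dots,j$ are raised in this layout, then $U=(0,jG+r_2,r_3)$, where

$$
r_g=\sum_{e\text{ closed on }g}w\,(t_e-h_e)+\sum_{e\text{ open on }g}w\,t_e .
$$

We have $\sum_{i\le j}(i-\frac12)=j^2/2$, and $(j-N)r_2=0$ by (L1). Hence

$$
Q=\tfrac12r_2^2+\tfrac12r_3^2-\tfrac12\sum_{\text{open wires}}w^2. \tag{6}
$$

By (3) and (4), we also have

$$
E=Q+W,\qquad W:=Mv_{b(k)}(\boldsymbol x)-\#\{i:s_i=k\}-(N+1)a(k). \tag{7}
$$

Since $N+(N+1)a(k)\le M-1$, it follows that $-M<W\le\Theta-M$.

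Call a profile *clean* if all gates are on time and no wire closed in $K(\boldsymbol x)$ is violated. Each good has at most one open wire, so (6) gives $Q=0$ at a clean profile. Consequently $E=W\le\Theta-M$ there.

**Proposition 2.** If $\boldsymbol x$ is not clean, then some firm can lower $E$ by at least 1. Moreover, $E(\boldsymbol x)\ge\Theta$. $\square$

*Proof.* Suppose first that gate $i$ is not on time, and let it switch to any plan that is. By (3), the last term of (5) does not increase. By (4), $E$ falls by at least $C-\Theta-2\bar Q\ge1$. Also $E(\boldsymbol x)\ge C-\bar Q-M\ge\Theta$.

Now suppose that all gates are on time. Among the pairs $(e,g)$ such that $e$ is violated and closed on good $g$, take the one of largest weight $w$. Let the head of $e$ reverse $h_e$, keeping its stage. This can affect only the head end of $e$ and the tail ends of the wires leaving that gate.

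We claim that, apart from the head end of $e$ on good $g$, every mounted end among these has weight smaller than $w$. There are three cases.

- If $e$ is a link, then $g=3$. The wires leaving its head belong to the other copy, so by (L1) they are not on good 3. All weights on good 2 are smaller than $w$.
- If $e$ is internal and $g=3$, the wires leaving its head belong to the same copy and have larger numbers. They are lighter than $w$ on either good, and so is $e$ on good 2.
- If $g=2$, then $e$ is internal, and by maximality of $w$ it is not closed on good 3. By (L1), neither its head end nor any end of a later wire of its copy is mounted on good 3. On good 2, the later wires are lighter.

This proves the claim. The wires on good $g$ that are heavier than $w$ are thus closed and not violated, both before and after the move.

Before the move, $|r_g|\ge2w-2(w/4)=3w/2$. After it, $e$ contributes zero. If $g=3$, we then have $|r_2|+|r_3|\le w/2$. If $g=2$, we have $|r_2|\le w/2$, and $r_3$ is unchanged. In either case, (6) shows that $Q$ falls by at least

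$$
\tfrac12\big(\tfrac94-\tfrac14\big)w^2=w^2\ge\Theta^2 .
$$

Since $W$ changes by less than $\Theta$, $E$ falls by at least $\Theta^2-\Theta\ge1$.

Repeating such moves keeps all gates on time and strictly lowers $Q$. The process therefore ends at a clean profile, where $Q=0$. Hence $Q(\boldsymbol x)\ge\Theta^2$, and $E(\boldsymbol x)\ge\Theta^2-M\ge\Theta$. $\blacksquare$

Let $z(\boldsymbol x)\in\{0,1\}^n$ be the string held by the input gates of the scored copy $b(k)$.

**Proposition 3.** If $\boldsymbol x$ is clean and $z=z(\boldsymbol x)$ satisfies $v(\sigma(z))<v(z)$, then some firm can lower $E$ by at least 1. $\square$

*Proof.* Suppose that some gate $i$ has stage $k-1$. Let it advance to stage $k$ with the same port values. If the result is clean, then $E$ falls by exactly 1, by (7).

Otherwise, the step from $K_{k-1}$ to $K_k$ mounts the head end of a violated wire $e$ whose head is $i$. As $\boldsymbol x$ is clean, $e$ was not closed on either good. This excludes phase 4, so the step lies in phase 1 or 2 of some pass $b$. In particular, $b(k)=b$, while $i$ is a gate of copy $1-b$.

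No end of a wire leaving $i$ is mounted. In phase 1, no wire of copy $1-b$ is mounted at all. In phase 2, these wires come after $e$, and good 3 carries copy $b$. Hence gate $i$ can advance and reverse $h_e$ in a single move. The result is clean and $v_b$ is unchanged, so $E$ again falls by 1.

It remains to treat the case in which all gates have stage $k$. Let the clock move to $k+1$. The gates remain on time and the layout remains $K_k$, so the profile stays clean. If $k\notin\{k_0,k_1\}$, then (7) changes by $N-(N+1)=-1$.

If $k=k_b$, then by (L3) copy $b$ evaluates the circuit at $z$, and copy $1-b$ evaluates it at $\sigma(z)$. The move lowers $E$ by

$$
M\big(v(z)-v(\sigma(z))\big)-N-(N+1)a(k)\ \ge\ M-(M-1)=1. \tag{8}
$$

This covers all cases. $\blacksquare$

**Theorem 1.** Fix $d\ge3$ and any rational, symmetric, positive definite $d\times d$ matrix $B$. Computing an MI-NE of (1) is PLS-complete, and so is computing a $\frac12$-MI-NE. $\square$

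*Proof.* The equilibria are the local minima of $P$ under single-firm changes, and these changes can be enumerated in polynomial time. So both problems lie in PLS.

Given an instance of LocalOpt, build the market of Proposition 1. It has $N+1$ firms with at most $4T$ plans each. A move that lowers $E$ by at least 1 lowers $P$, and hence the mover's cost, by at least $\frac34$. No such move exists at a $\frac12$-MI-NE $\boldsymbol x$. By Proposition 2, $\boldsymbol x$ is clean. By Proposition 3, $z(\boldsymbol x)$ solves the instance. $\blacksquare$

By rescaling, $\frac12$ can be replaced by any positive constant. The binary encoding of the bundles is essential: for fixed $d$ and polynomially bounded integer bundles, dynamic programming over the total supply minimizes $P$ in polynomial time.

### D. Length of descent paths

Theorem 1 excludes all polynomial algorithms, centralized ones included, provided that PLS is intractable. For descent methods no such hypothesis is needed.

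**Theorem 2.** Fix $d\ge3$ and $B$ as in Theorem 1.

i) For every $n$ there are a market with $O(n)$ firms, $O(n)$ plans per firm and $O(n)$-bit data, and a profile $\boldsymbol x^0$, such that firm 0 moves at least $2^n-1$ times on every descent path from $\boldsymbol x^0$ to a $\frac12$-MI-NE.

ii) Given a market and a profile, it is PSPACE-hard to find an MI-NE reachable from that profile by a descent path. $\square$

*Proof.* Take a circuit such that $v(\sigma(z))<v(z)$ whenever $\sigma(z)\ne z$, and fix a string $z^0$. In $\boldsymbol x^0$, set the clock and all stages to 0, let copy 0 evaluate the circuit at $z^0$, and choose the ports of copy 1 arbitrarily. This profile is clean.

Along a descent path $P$ does not increase, so $E\le E(\boldsymbol x^0)+\frac14<\Theta$. By Proposition 2, every profile on the path is clean.

A move by a gate does not change $z(\boldsymbol x)$. Indeed, each input gate of the scored copy is the tail of an internal wire. By (L2), this wire is closed, and hence not violated, both before and after the move. If the input gate is the mover, the head of the wire has not moved, so the gate's output is unchanged.

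A move by the clock must leave all gates on time. It therefore goes between adjacent positions $k$ and $k+1$, with all gates at stage $k$. The scored copy changes only if $k=k_b$ for some $b$. In that case, by (L3), copy $b$ holds some string $z$ and copy $1-b$ holds $\sigma(z)$. A forward move replaces $z(\boldsymbol x)=z$ by $\sigma(z)$. If $\sigma(z)\ne z$, a backward move raises $E$ by at least 1 by (8), so it raises $P$ and cannot occur.

Thus $z(\boldsymbol x)$ follows the orbit of $z^0$ under $\sigma$, advancing by at most one step per move of the clock. By the proof of Theorem 1, at a $\frac12$-MI-NE it is a fixed point of $\sigma$.

For i), read strings as integers and take $v(z)=z$, $\sigma(z)=\max\{z-1,0\}$ and $z^0=2^n-1$. This circuit has $O(n)$ gates.

For ii), we use the standard encoding of a space-bounded computation [21]. Let $z$ consist of a configuration of a polynomial-space machine and a counter, initially larger than the machine's running time. Let $v(z)$ be the counter. If it is positive, $\sigma$ decrements it and performs one machine step, leaving halting configurations unchanged. Otherwise $\sigma(z)=z$. Every reachable MI-NE then reveals the final configuration. $\blacksquare$

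In the algorithms of [3], each firm updates once per iteration. From $\boldsymbol x^0$, they therefore need at least $2^n-1$ iterations to reach a $\frac12$-MI-NE, whatever the regularization functions, parameters and error tolerances.

If $P$ is scaled to have range one, the tolerance in part i) becomes $\epsilon\ge2^{-O(n)}$. Hence the elementary bound of $1/\epsilon$ on the number of $\epsilon$-improving moves cannot be replaced by a polynomial in the input size and $\log(1/\epsilon)$, for any rule of selecting the moves.

## IV. Tractable instances of the Cournot model

### A. One good

The next statement is an algorithmic form of the monotone construction in [8], [9]. We include it for comparison.

**Proposition 4.** For $d=1$, an MI-NE can be computed in polynomial time. $\square$

*Proof.* The cost of each plan of firm $i$ is affine in the rivals' supply $S_{-i}$. The lower envelope of these functions gives plans with quantities $q_i^1<\dots<q_i^{m_i}$ and thresholds $+\infty=\theta_i^1>\dots>\theta_i^{m_i+1}=-\infty$. Plan $j$ is a best response whenever $\theta_i^{j+1}\le S_{-i}\le\theta_i^j$.

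Start every firm at plan 1. Scan the pairs $(i,j)$ with $2\le j\le m_i$ in non-increasing order of the key $\theta_i^j+q_i^j$. Switch firm $i$ to plan $j$ if $j$ exceeds its current index and $S_{-i}\le\theta_i^j$. Quantities only increase during the scan.

Suppose that firm $i$ ends with plan $j$. If $j<m_i$, the pair $(i,j+1)$ was rejected, so $S_{-i}>\theta_i^{j+1}$ then and afterwards. If $j\ge2$, the final supply is at most the key of the last accepted pair, which is at most $\theta_i^j+q_i^j$. Hence $S_{-i}\le\theta_i^j$, and plan $j$ is a best response. $\blacksquare$

### B. A proximal-like algorithm for a fixed number of goods

We may keep only a cheapest plan among those of one firm that deliver the same bundle. For $\lambda>0$, join two plans of firm $i$ if their bundles are within $\ell_\infty$-distance $\lambda$. Let $\mathcal X_i(x_i,\lambda)$ be the connected component of $x_i$ in this graph.

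> **Algorithm 1: Multiscale proximal-like method**
>
> Choose any profile $\boldsymbol x$ and $\tau\in(0,1]$. Set $\lambda=1+\max_i\max_{y_i}\|q_i(y_i)\|_\infty$.
>
> **While** $\Omega_\lambda:=\prod_i\mathcal X_i(x_i,\lambda)$ is not a singleton:
>
> 1. compute $\boldsymbol y\in\Omega_\lambda$ with $P(\boldsymbol y)\le\min_{\Omega_\lambda}P+\tau\lambda^2/4$;
> 2. if $P(\boldsymbol y)<P(\boldsymbol x)$, set $\boldsymbol x:=\boldsymbol y$;
> 3. set $\lambda:=\lambda/2$.

**Theorem 3.** For fixed $d$ and $B$, Algorithm 1 can be run in time polynomial in the input size and $1/\tau$. Its output $\boldsymbol x$ satisfies

$$
P(\boldsymbol x)\le P(\boldsymbol y)+\tau\max_{i}\|q_i(y_i)-q_i(x_i)\|^2\quad\text{for all profiles }\boldsymbol y. \tag{9}
$$

In particular, each $x_i$ minimizes $J_i(y_i,\boldsymbol x_{-i})+\tau\|q_i(y_i)-q_i(x_i)\|^2$ over $y_i\in\mathcal X_i$. $\square$

*Proof.* The loop ends once $\lambda$ is below every distance between distinct bundles of one firm, so it has polynomially many iterations. The sets $\Omega_\lambda$ are nested. The first contains all profiles, and the last contains only the output $\boldsymbol x$.

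For $\boldsymbol y\ne\boldsymbol x$, choose $\lambda$ with $\boldsymbol y\in\Omega_\lambda\setminus\Omega_{\lambda/2}$. For some firm, $y_i$ and $x_i$ lie in different components at scale $\lambda/2$, so $\|q_i(y_i)-q_i(x_i)\|>\lambda/2$. Since $P$ never increases during the run, $P(\boldsymbol x)\le P(\boldsymbol y)+\tau\lambda^2/4$. This proves (9).

We implement step 1 by rounding and dynamic programming, in the manner of [22]. Let $\boldsymbol x$ now be the current profile, and put $\Delta_i=q_i(y_i)-q_i(x_i)$. Up to a constant,

$$
P(\boldsymbol y)=\sum_i\big(f_i(y_i)+S(\boldsymbol x)^\top B\Delta_i\big)+\tfrac12\Big(\sum_i\Delta_i\Big)^{\!\top}B\Big(\sum_i\Delta_i\Big). \tag{10}
$$

Let $\mu$ bound both the number of firms and the number of plans per firm, and let $\bar B=\sum_{j,l}|B_{jl}|$. On $\Omega_\lambda$ we have $\|\Delta_i\|_\infty\le\mu\lambda$. In the quadratic term of (10) only, round each coordinate of each $\Delta_i$ toward zero to a multiple of $\eta=\tau\lambda/(8\bar B\mu^3)$. This changes (10) by at most

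$$
\tfrac12\bar B\cdot\mu\eta\cdot2\mu^2\lambda=\tau\lambda^2/8 .
$$

An exact minimizer of the rounded function therefore meets the requirement of step 1.

The partial sums of the rounded vectors take at most $(16\bar B\mu^5/\tau+1)^d$ values. Process the firms in order, recording for each partial sum the least attainable separable cost. At the end, add the quadratic term and backtrack from the best entry. This finds such a minimizer in polynomial time. $\blacksquare$

For a sufficiently small $\tau$ of polynomial bit length, every fixed point of this proximal best response is a $\frac12$-MI-NE. By Theorem 1, for $d\ge3$ the dependence on $1/\tau$ cannot be improved to a polynomial in $\log(1/\tau)$ unless every problem in PLS is solvable in polynomial time.

## V. Conclusion

A linear Cournot market with three goods can simulate any local search. Finding one of its equilibria is PLS-complete, and no choice of regularization prevents unilateral descent from taking exponentially many steps. With finite lists of plans and a fixed number of goods, the quadratically regularized problem is tractable, so the difficulty lies in driving the regularization parameter to zero.

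The case of two goods remains open, since our construction needs a direction for the clock besides the two stacks. The reduction also uses lists that grow with the instance, and it does not cover markets in which every firm has a bounded number of plans.

## References

[1] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[2] S. Sagratella, "Algorithms for generalized potential games with mixed-integer variables," *Comput. Optim. Appl.*, vol. 68, 2017.

[3] F. Fabiani, B. Franci, S. Sagratella, M. Schmidt, and M. Staudigl, "Proximal-like algorithms for equilibrium seeking in mixed-integer Nash equilibrium problems," arXiv:2203.15410, 2022.

[4] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM J. Comput.*, vol. 20, 1991.

[5] A. Fabrikant, C. Papadimitriou, and K. Talwar, "The complexity of pure Nash equilibria," in *Proc. STOC*, 2004.

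[6] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, vol. 37, 1988.

[7] B. Manthey, N. Morawietz, J. van Rhijn, and F. Sommer, "Complexity of local search for Euclidean clustering problems," arXiv:2312.14916.

[8] W. Novshek, "On the existence of Cournot equilibrium," *Rev. Econ. Stud.*, vol. 52, 1985.

[9] N. S. Kukushkin, "A fixed-point theorem for decreasing mappings," *Econ. Lett.*, vol. 46, 1994.

[10] M. Abolhassani, M. Bateni, M. Hajiaghayi, H. Mahini, and A. Sawant, "Network Cournot competition," arXiv:1405.1794.

[11] T. Harks and V. Timmermans, "Equilibrium computation in resource allocation games," arXiv:1612.00190.

[12] M. Köppe, C. T. Ryan, and M. Queyranne, "Rational generating functions and integer programming games," *Oper. Res.*, vol. 59, 2011.

[13] H. Lee, R. Hildebrand, W. Cai, and İ. E. Büyüktahtakın, "Best-response dynamics for integer programming games: Complexity, convergence, and decentralized invasive species management," arXiv:2409.04078.

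[14] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[15] M. Bichler, A. Ghosh, and R. Sahitaj, "Computing equilibria in discrete Tullock contests," arXiv:2612.35232, 2026.

[16] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," in *Proc. COLT*, 2023.

[17] A. Kontogiannis, I. Panageas, and V. Pollatos, "The computational complexity of avoiding strict saddle points in constrained optimization," arXiv:2604.02285, 2026.

[18] M. W. Krentel, "Structure in locally optimal solutions," in *Proc. FOCS*, 1989.

[19] A. Skopalik and B. Vöcking, "Inapproximability of pure Nash equilibria," in *Proc. STOC*, 2008.

[20] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," arXiv:2011.01929.

[21] C. H. Papadimitriou, A. A. Schäffer, and M. Yannakakis, "On the complexity of local search," in *Proc. STOC*, 1990.

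[22] O. H. Ibarra and C. E. Kim, "Fast approximation algorithms for the knapsack and sum of subset problems," *J. ACM*, vol. 22, 1975.
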